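# Nearly minimax model-assisted variance estimation under interference and arbitrary experimental designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the variance of a linear treatment effect estimator can be estimated when the design is known and the exposures are correctly specified. Our criterion is mean squared error, averaged over a working distribution for the $K$ potential outcomes. We take the worst case over distributions whose second moments are dominated by a targeting matrix and whose fourth moments obey a Gaussian-type bound. For every design and in finite samples, a semidefinite program gives a quadratic estimator of the variance, or of any quadratic variance bound, whose risk is within a factor $O(\log K)$ of the minimax risk over all estimators. A second program chooses a bound and its estimator together, and the result is conservative for all fixed potential outcomes. For a positive definite targeting matrix, its risk is within $O(\log K)$ of that of every unbiased estimator of every valid quadratic bound. The logarithm in the first result cannot be removed for general quadratic targets. Nor can the averaging: for fixed bounded outcomes, we give a design whose variance is estimable at a polynomial rate although no quadratic estimator is uniformly consistent.

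## 1 Introduction

A design-based variance estimator can mislead in two ways. It is biased, because the variance involves products of potential outcomes that no assignment reveals. It is also noisy, because the remaining products may be revealed rarely, or in large dependent batches. Both errors can be severe under interference and complex designs.

Harshaw, Middleton and Sävje (2021), henceforth HMS, showed that the first error can be controlled by optimizing over estimable quadratic upper bounds. They estimate the selected bound by the Horvitz–Thompson method, and they handle noise with a penalty that they describe as a heuristic. They leave open whether the bound can be selected to minimize mean squared error directly, and which estimator of the bound should be used. Behind these questions is a more basic one: in a given experiment, how well can the variance be estimated by any method at all?

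We answer this question up to a logarithmic factor, for a model-assisted risk. The experimenter supplies a targeting matrix, as in HMS, but we read it only as an upper bound on second moments. The risk is the worst case over the resulting class of outcome distributions, subject to a fourth-moment condition. We impose no conditions on exposure probabilities, network degrees or dependence in the design.

Our first contribution, in Section 4, is a semidefinite formula that gives the risk of any quadratic estimator within a universal constant. For this risk, it answers the selection question of HMS up to a constant factor.

Our main contribution, in Section 5, is to show that minimizing the formula gives a nearly minimax estimator. Any estimator, however it uses the outcomes, can be replaced by a quadratic one at a cost of $O(\log K)$ in risk. The replacement preserves unbiasedness when the targeting matrix is positive definite. This yields a conservative estimator in which the bound and the weights on observed products are optimized jointly.

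Section 6 marks the limits of the main result. The logarithm is necessary for general quadratic targets. If the risk is instead maximized over fixed bounded outcomes, quadratic estimators can lose a power of the sample size.

## 2 Illustration and Preview of Main Results

Consider two units without interference. Code their treatments as $z_i=\pm1$, with $\mathrm E z_i=0$ and $\mathrm E z_1z_2=\rho\in(-1,0)$. Let $a_i$ and $b_i$ be the treated and control outcomes, and put $y_i=(a_i+b_i)/2$ and $d_i=(a_i-b_i)/2$. We observe $Y_i=y_i+z_id_i$. The estimator $\widehat\tau=z_1Y_1+z_2Y_2$ has variance $y_1^2+y_2^2+2\rho y_1y_2$.

For each $q\in[-1,1]$, the quantity
$$B_q=\operatorname{Var}(\widehat\tau)+d_1^2+d_2^2+2q\,d_1d_2$$
is an upper bound free of the unobservable products $a_ib_i$. Its Horvitz–Thompson estimator is
$$Y_1^2+Y_2^2+2\,\frac{\rho+qz_1z_2}{1+\rho z_1z_2}\,Y_1Y_2 .$$

Suppose the experimenter expects no treatment effects and is right. Then all these bounds equal the variance, and the Frobenius penalty of HMS prefers $q=0$. That estimator has mean squared error $4\rho^4y_1^2y_2^2/(1-\rho^2)$, which is unbounded as the design approaches a matched pair. The choice $q=\rho^2$ gives $Y_1^2+Y_2^2+2\rho Y_1Y_2$, an imputation estimator of the kind studied by Chattopadhyay and Imbens (2024). It has no error at all.

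Bounds with the same bias can therefore differ without limit in precision. In larger experiments, the weights on the observed products matter as well, and one might hope to gain still more from nonquadratic estimators. The main theorem limits this last gain.

**Theorem 2 (preview).** *Measure risk by the worst-case mean squared error over the working class of Definition 1. For every design and every quadratic target, the solution of a semidefinite program has risk within $O(\log K)$ of the minimax risk over all estimators.*

## 3 Related Work

Conservative variance estimation begins with Neyman (1923). Aronow, Green and Lee (2014) sharpen his bound under complete randomization. Aronow and Samii (2017) give a bound for general designs under interference, and HMS characterize the admissible quadratic bounds. Klosin and Roth (2026) give an admissible bound in closed form, and Park and Wager (2026) obtain conservative estimators from Poincaré inequalities. Middleton (2021), HMS, and Klosin and Roth give sufficient conditions for consistent estimation of a bound. In a model with heterogeneous means, Yap (2026) optimizes conservative quadratic estimators for an average-case mean squared error. We know of no earlier finite-sample comparison with all variance estimators that covers arbitrary designs.

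Design-based minimax theory has concentrated on point estimation (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). The closest precedent for Theorem 1 is Chen, Valiant and Valiant (2020), who use Grothendieck's inequality to approximate the best linear estimator of a mean under an arbitrary sampling design. Quadratic targets call for the noncommutative inequality, whose algorithmic use is due to Naor, Regev and Vidick (2014). Our risk is a worst-case version of the anticipated variance of Isaki and Fuller (1982).

In Gaussian models with a fixed observation scheme, there is a long tradition of comparing simple estimators with all estimators (Donoho, Liu and MacGibbon, 1990; Donoho and Nussbaum, 1990; Cai and Low, 2005). From Juditsky and Nemirovski (2018) we take the idea of turning a dual solution into a Gaussian prior and controlling it with the matrix Khintchine inequality. Here the prior is placed on the covariance matrix, and the observation scheme is random and arbitrary. We combine it with the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

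## 4 The Risk of Variance Estimators

### 4.1 Preliminaries

Collect the potential outcomes in $\theta\in\mathbb R^K$, with one coordinate for each pair of a unit and an exposure. The design is the known distribution of a random element $Z$ with finite support, which records the assignment and any auxiliary randomization. When $Z=z$, we observe $z$ and the coordinates of $\theta$ in a set $O_z$. This describes any correctly specified exposure mapping with finitely many exposures.

A linear point estimator is $\widehat\tau=n^{-1}V^\top\theta$, where $V$ is a function of $Z$ supported on $O_Z$. Hence $n^2\operatorname{Var}(\widehat\tau)=\theta^\top A\theta$ with $A=\operatorname{Cov}(V)$. Following HMS, a symmetric matrix $B$ is *design compatible* if $B_{k\ell}=0$ whenever $k$ and $\ell$ are never observed together. It is a *valid bound* if also $B\succeq A$. The set $\mathcal B$ of valid bounds is nonempty, because it contains the diagonal matrix with $\|A\|$ on each observable coordinate and zero elsewhere.

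An *estimator* $f$ is any measurable function $f_z(\theta)$ of the observed data. It is *unbiased for* $Q$ if $\mathrm E_Zf_Z(\theta)=\theta^\top Q\theta$ for all $\theta$. A *quadratic estimator* $C$ has the form $\theta^\top C_z\theta$, where $C_z$ is symmetric and supported on $O_z\times O_z$. The Horvitz–Thompson estimator of $B$ is the entrywise product $C_z=B\circ R_z$, where
$$(R_z)_{k\ell}=\mathbb 1[k,\ell\in O_z]\big/\Pr(k,\ell\in O_Z),\qquad 0/0=0.$$

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace inner product, Frobenius norm and operator norm. Proofs are in the supplement.

### 4.2 The Working Class

Fix a nonzero targeting matrix $W\succeq0$ of rank $d$, and write $W=LL^\top$ with $L$ of size $K\times d$. For a $K\times K$ matrix $M$, put $\widetilde M=L^\top ML$.

**Definition 1.** The *working class* $\mathcal P$ consists of the distributions of $\theta=Lx$ such that
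$$\mathrm E\,xx^\top\preceq I\qquad\text{and}\qquad \operatorname{Var}(x^\top Mx)\le2\|M\|_F^2\quad\text{for all symmetric }M.$$
The *risk* of $f$ for a symmetric target $Q$, and the *minimax risk*, are
$$r(f,Q)=\sup_{P\in\mathcal P}\mathrm E_P\mathrm E_Z\big(f_Z(\theta)-\theta^\top Q\theta\big)^2,\qquad r^*(Q)=\inf_f r(f,Q).$$

The class contains every Gaussian distribution with $\mathrm E\,\theta\theta^\top\preceq W$, including degenerate ones. Indeed, if $x$ is Gaussian with mean $\mu$ and second moment $G\preceq I$, then $\operatorname{Var}(x^\top Mx)=2\operatorname{tr}(MGMG)-2(\mu^\top M\mu)^2$. Thus $W$ limits how much the outcomes vary along covariates, clusters or other directions, without specifying their means or correlations.

Replacing the constant 2 by $\kappa>2$ multiplies our upper bounds on risk by at most $\kappa/2$. This covers linear transformations of independent centered variables with bounded kurtosis.

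The working class is used only to rank estimators. The target is the variance in the realized population, and conservativeness will hold for every fixed $\theta$.

Suppose $f$ is unbiased for $B\in\mathcal B$, with slack $S=B-A$. Its worst-case squared bias is
$$\beta(B)=\sup_{P\in\mathcal P}\mathrm E_P(\theta^\top S\theta)^2=\langle S,W\rangle^2+2\|\widetilde S\|_F^2,$$
attained at $N(0,W)$. The bias–variance decomposition gives
$$\max\{\beta(B),\,r(f,B)\}\le r(f,A)\le\beta(B)+r(f,B).\tag{1}$$

### 4.3 A Semidefinite Formula for the Risk

Computing the risk of a quadratic estimator requires maximizing a convex function of the second moments. We replace it with a relaxation. For a symmetric matrix $M$ depending on $Z$, define
$$h(M)=\sup\Big\{\sum_j\mathrm E\langle\widetilde M,Y_j\rangle^2:\ \sum_jY_j^2\preceq I\Big\}+2\,\mathrm E\|\widetilde M\|_F^2,\tag{2}$$
where the supremum is over finite families of symmetric $d\times d$ matrices.

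**Theorem 1.** *For every design, every symmetric $Q$ and every quadratic estimator $C$,*
$$r(C,Q)\le h(C-Q)\le17\,r(C,Q).$$
*The supremum in (2) equals*
$$\min\big\{\operatorname{tr}D:\ D\succeq0,\ \ \mathrm E\langle\widetilde M,Y\rangle^2\le\operatorname{tr}(DY^2)\ \text{ for all symmetric }Y\big\},$$
*and $h$ is convex and semidefinite representable.*

## 5 Constructing Variance Estimators

### 5.1 Variance Estimator Programs

The mean $\mathrm EC$ of a quadratic estimator is automatically design compatible. We can therefore select a bound and its estimator together by solving
$$\text{minimize}\quad g(C)=\beta(\mathrm EC)+h(C-\mathrm EC)\qquad\text{subject to}\quad \mathrm EC\succeq A.\tag{OPT-VE}$$
By (1) and Theorem 1, every feasible $C$ satisfies
$$r(C,A)\le g(C)\le18\,r(C,A).\tag{3}$$

An experimenter who wishes to keep the Horvitz–Thompson estimator can restrict the program accordingly.

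**Corollary 1.** *Given $W$, $A$ and $\operatorname{Cov}(R_Z)$, minimizing $g(B\circ R)$ over $B\in\mathcal B$ is a semidefinite program of size polynomial in $K$. Any minimizer has risk at most $18\inf_{B\in\mathcal B}r(B\circ R,A)$.*

Unlike the composite objective of HMS, this objective has no weight to tune between bias and noise.

### 5.2 Near-Minimaxity

Put $c_K=2100\log(2K)$. We have not optimized the constant.

**Theorem 2.** *The following hold for every design.*

*(a) For every targeting matrix and every symmetric $Q$, a quadratic estimator $C$ minimizing $h(C-Q)$ exists, and*
$$r^*(Q)\le r(C,Q)\le h(C-Q)\le c_K\,r^*(Q).$$

*(b) If $W$ is positive definite, OPT-VE has a unique solution $C^*$. Its expectation is at least $\theta^\top A\theta$ for every $\theta\in\mathbb R^K$. For every $B\in\mathcal B$ and every estimator $f$ that is unbiased for $B$, quadratic or not,*
$$r(C^*,A)\le\beta(B)+c_K\,r(f,B)\le(1+c_K)\,r(f,A).$$

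With $Q=A$, part (a) determines the attainable accuracy for the true variance, up to the factor $c_K$, before any outcome is observed. It accounts at once for products that are never seen, products that are rarely seen and dependence among the observations. The competitors include estimators that trim small probabilities, fit outcome models or choose a bound from the data. If any of them achieves a polynomial rate in this risk along a sequence of experiments, the program achieves that rate up to a logarithm.

The estimator in part (a) need not be conservative. Part (b) adds that requirement and compares with unbiased estimators of quadratic bounds. In its first inequality, the logarithm multiplies only the noise. Nothing is lost on the bias.

The proof is a reduction. We average an arbitrary estimator under a Gaussian distribution and differentiate with respect to the covariance matrix. The derivative involves only observed pairs, so it defines a quadratic estimator. Averaging it over a suitable random covariance matrix makes its risk small.

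### 5.3 The Form of the Solution

OPT-VE has one matrix variable for each $z$, but its solution has a compact description. Let $\mathcal T$ be the set of self-adjoint operators $T$ on symmetric $K\times K$ matrices of the form
$$\langle M,TM\rangle=\sum_j\langle\widetilde M,Y_j\rangle^2+2\|\widetilde M\|_F^2,\qquad\sum_jY_j^2\preceq I.$$
Let $T_z$ be the compression of $T$ to matrices supported on $O_z\times O_z$. Put $J_T=\mathrm E\,T_Z^+$, where $+$ denotes the pseudoinverse.

**Proposition 1.** *Let $W$ be positive definite and $B\in\mathcal B$. Then*
$$\min_{C:\ \mathrm EC=B}h(C-B)=\max_{T\in\mathcal T}\ \langle B,(J_T^+-T)B\rangle,$$
*and the minimizer is $C_z=T_z^+J_T^+B$ for any maximizing $T$.*

Thus OPT-VE is a variance bound program in the sense of HMS, with a new convex objective. The selected bound is estimated by generalized least squares on the observed products, much as in Rao (1971), with a least favorable weight operator. Replacing $T$ by the identity recovers the Horvitz–Thompson estimator. The difference can decide whether estimation is consistent.

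**Proposition 2.** *There are experiments with $n$ units, positive definite $W$ and $\langle A,W\rangle$ of order $n$ in which $r(B\circ R,A)\ge n^2/7$ for every $B\in\mathcal B$, while $r(C^*,A)=O(n)$.*

## 6 Limits of Quadratic Estimators

### 6.1 The Logarithm Is Necessary

**Theorem 3.** *For arbitrarily large $K$, there are a design, a singular targeting matrix and a positive semidefinite target $Q$ such that every quadratic estimator has $r(C,Q)\ge1/8$, while $r^*(Q)=O(1/\log K)$.*

Together with Theorem 2(a), this shows that the largest possible loss from using quadratic estimators, over all designs, targeting matrices and quadratic targets, is of order $\log K$.

### 6.2 Fixed Potential Outcomes

One might prefer to maximize mean squared error over all fixed bounded outcomes. No analogue of Theorem 2(a) holds for that criterion, even when the target is the true variance.

**Theorem 4.** *For arbitrarily large $n$, there is a design without interference that treats each unit with probability $1/2$ and each pair with probability $1/4+o(1)$, and has the following properties. Let $\widehat\tau$ be the Horvitz–Thompson estimator, let the control outcomes be zero, and let the treated outcomes range over $[-1,1]^n$.*

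*(a) For all these outcomes, $n\operatorname{Var}(\widehat\tau)\le3$.*

*(b) Every quadratic estimator of $n\operatorname{Var}(\widehat\tau)$ has mean squared error at least $1/16$ for some of them.*

*(c) A nonquadratic estimator has mean squared error $O(n^{-1/6})$ uniformly over them.*

Adding a constant of order $n^{-1/12}$ makes the estimator in (c) conservative on this class without changing its rate. Its advantage comes from locating a few dominant directions in the outcomes, which are not known in advance.

## 7 Concluding Remarks

Under the model-assisted risk, one convex program describes the attainable accuracy of variance estimation in every design, up to a logarithm. It supports the use of quadratic estimators. It also shows that the weights on observed products should be optimized along with the bound.

The results have several limitations. Theorem 2(b) does not compare with estimators of nonquadratic bounds, although part (a) gives a lower bound on their risk. We prove that the logarithm is necessary only in part (a). The constants are large, so the comparison with all estimators is mainly informative about rates. Finally, the unrestricted programs grow with the support of the design. Proposition 1 reduces OPT-VE to $O(K^4)$ variables, but it still requires expectations over the design, and large experiments will need further structure.

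# Supplement

## S1 Results Used in the Proofs

**Noncommutative little Grothendieck inequality** (Haagerup, 1985; Pisier, 2012, Section 8). Let $v$ be a complex-linear map from the complex $d\times d$ matrices, with the operator norm, to a Hilbert space. For every finite family $X_j$,
$$\sum_j\|v(X_j)\|^2\le\|v\|^2\Big(\Big\|\sum_jX_j^*X_j\Big\|+\Big\|\sum_jX_jX_j^*\Big\|\Big).$$

**Matrix Khintchine inequality** (Tropp, 2015, Theorem 4.1.1). Let $Y_j$ be symmetric $d\times d$ matrices with $\sum_jY_j^2\preceq I$, and let $\xi_j$ be independent standard normal variables. Then $\mathrm E\|\sum_j\xi_jY_j\|\le\sqrt{2\log(2d)}$.

**Minimax theorem** (Sion, 1958). For a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum may be interchanged.

## S2 Proofs

### S2.1 Theorem 1 and Corollary 1: The Risk Formula

Put $M=C-Q$ and $r=r(C,Q)$. For $P\in\mathcal P$ with $G=\mathrm E\,xx^\top$,
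$$\mathrm E_P(x^\top\widetilde M_zx)^2\le\langle\widetilde M_z,G\rangle^2+2\|\widetilde M_z\|_F^2 .$$
Because $G^2\preceq I$, averaging over $Z$ gives $r\le h(M)$.

For the converse, taking $x\sim N(0,I)$ gives $2\mathrm E\|\widetilde M\|_F^2\le r$. Define $u(Y)=\langle\widetilde M_Z,Y\rangle$, an element of the $L^2$ space of the design. Taking $x\sim N(0,G)$ and using Jensen's inequality gives $\|u(G)\|^2\le r$ whenever $0\preceq G\preceq I$. A symmetric $Y$ with $\|Y\|\le1$ is a difference of two such matrices, so $\|u(Y)\|^2\le4r$.

For real matrices $X$ and $X'$, set
$$v(X+iX')=u\big(\tfrac12(X+X^\top)\big)+i\,u\big(\tfrac12(X'+X'^\top)\big).$$
This map is complex-linear. Both $\|X\|$ and $\|X'\|$ are at most $\|X+iX'\|$, so $\|v\|^2\le8r$. The Grothendieck inequality bounds the supremum in (2) by $16r$. Hence $h(M)\le17r$.

For the dual formula, let $\Gamma=\sum_jY_j\otimes Y_j$, a positive semidefinite operator on symmetric matrices. Every such operator has this form with orthogonal $Y_j$. Both $\sum_j\|u(Y_j)\|^2$ and $\sum_jY_j^2$ are linear functions of $\Gamma$. The supremum in (2) is therefore a semidefinite program. Its feasible set is compact, since $\operatorname{tr}\Gamma\le d$, and a small multiple of the identity is strictly feasible. Strong duality gives the stated minimum.

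The constraint in that minimum reads $u^*u\preceq\mathcal D$, where $\mathcal D(Y)=(DY+YD)/2$. Since $u$ is linear in $M$, a Schur complement makes this a linear matrix inequality in $(M,D)$. The other term of $h$ is a convex quadratic. This proves Theorem 1.

For $C=B\circ R$ and $Q=B$,
$$\|u(Y)\|=\big\|\operatorname{Cov}(R_Z)^{1/2}\big(B\circ LYL^\top\big)\big\|_F,$$
with the covariance viewed as an operator on symmetric matrices. The matrix inequality can thus be written in dimension $O(K^2)$. Summing $\|u(Y)\|^2$ over an orthonormal basis gives $\mathrm E\|\widetilde M\|_F^2$. Corollary 1 now follows from (3). ∎

### S2.2 Theorem 2: Near-Minimaxity

**Lemma S1.** *Let $r=r(f,Q)<\infty$ and $T\in\mathcal T$. There is a quadratic estimator $C$ with*
$$\mathrm E\langle C-Q,\,T(C-Q)\rangle\le c_Kr.$$
*If $W$ is positive definite and $f$ is unbiased for $Q$, then $C$ can be taken to satisfy $\mathrm EC=Q$.*

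*Proof.* Represent $T$ by linearly independent matrices $Y_1,\dots,Y_m$ with $\sum_jY_j^2\preceq I$, using the spectral decomposition of $\Gamma$.

**Step 1: differentiate in the covariance.** For $z$ in the support of the design, put
$$e_z(x)=f_z(Lx)-x^\top\widetilde Qx,\qquad b_z(G)=\mathrm E_G\,e_z(x),$$
where $\mathrm E_G$ refers to $x\sim N(0,G)$. For $0\preceq G\preceq I$,
$$\mathrm E_Z\,b_Z(G)^2\le\mathrm E_Z\mathrm E_G\,e_Z^2\le r.\tag{S1}$$
In particular, each $e_z$ is square integrable under $N(0,I)$. Locally on $\{0\prec G\prec I\}$, the density of $N(0,G)$ and its derivatives in $G$ are dominated by multiples of the standard normal density. So $b_z$ is smooth there, and
$$\langle\nabla b_z(G),Y\rangle=\mathrm E_G\Big[e_z(x)\cdot\tfrac12\big(x^\top G^{-1}YG^{-1}x-\operatorname{tr}(G^{-1}Y)\big)\Big].$$
The second factor has mean zero and variance $\frac12\|G^{-1/2}YG^{-1/2}\|_F^2$. When $G\succeq I/4$, this is at most $8\|Y\|_F^2$. The Cauchy–Schwarz inequality then gives
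$$\|\nabla b_z(G)\|_F^2\le8\,\mathrm E_G\,e_z^2.\tag{S2}$$

Let $L_z$ consist of the rows of $L$ in $O_z$. The function $G\mapsto\mathrm E_Gf_z(Lx)$ depends only on $L_zGL_z^\top$. Its gradient is therefore orthogonal to the kernel of $Y\mapsto L_zYL_z^\top$, and lies in the range of the adjoint map. That is,
$$\nabla b_z(G)+\widetilde Q\in\big\{\widetilde C_z:\ C_z\text{ symmetric and supported on }O_z\times O_z\big\}.\tag{S3}$$

**Step 2: average over covariances.** Let $\xi$ be standard normal in $\mathbb R^m$, and put $Y(\xi)=\sum_j\xi_jY_j$ and $\lambda=\sqrt{2\log(2K)}\ge1$. Define
$$G(\xi)=\frac I2+\frac{Y(\xi)}{8\lambda},\qquad\chi(\xi)=\Big(1-\frac{\|Y(\xi)\|}{2\lambda}\Big)_+ .$$
The cutoff $\chi$ has compact support, on which $I/4\preceq G(\xi)\preceq3I/4$. The Khintchine inequality gives $\mathrm E\chi\ge1/2$, so $\zeta=\mathrm E\chi^2\ge1/4$.

For unit vectors $v\in\mathbb R^m$ and $y\in\mathbb R^d$,
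$$(y^\top Y(v)y)^2\le\sum_j(y^\top Y_jy)^2\le\sum_jy^\top Y_j^2y\le1.$$
Thus $\|Y(v)\|\le1$, and $\chi$ is Lipschitz with constant $1/(2\lambda)\le1/2$.

Let $\nu$ have density $\chi^2/\zeta$ with respect to the law of $\xi$, and define
$$N_z=\int\nabla b_z(G(\xi))\,d\nu(\xi).$$
If $m=0$, this means $N_z=\nabla b_z(I/2)$. The set in (S3) is a linear space, so there is a quadratic estimator $C$ with $N_z=\widetilde C_z-\widetilde Q$. By (S1), (S2) and Jensen's inequality,
$$\mathrm E\|N_Z\|_F^2\le8r.\tag{S4}$$

**Step 3: integrate by parts.** Write $\bar b_z(\xi)=b_z(G(\xi))$. For a unit vector $v$, the chain rule and Gaussian integration by parts give
$$\langle N_z,Y(v)\rangle=\frac{8\lambda}{\zeta}\,\mathrm E\big[\chi^2\,\partial_v\bar b_z\big]=\frac{8\lambda}{\zeta}\,\mathrm E\big[\bar b_z\,\chi\,(\chi\,v^\top\xi-2\,\partial_v\chi)\big].$$
The factor in parentheses has $L^2$ norm at most 2. Therefore
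$$\langle N_z,Y(v)\rangle^2\le\frac{256\lambda^2}{\zeta}\int\bar b_z^2\,d\nu\le1024\lambda^2\int\bar b_z^2\,d\nu .$$
The maximum of the left side over $v$ is $\sum_j\langle N_z,Y_j\rangle^2$. The measure $\nu$ does not depend on $z$, so (S1) gives
$$\sum_j\mathrm E\langle N_Z,Y_j\rangle^2\le2048\log(2K)\,r.$$
Adding twice (S4) gives a total of at most $c_Kr$.

If $f$ is unbiased for $Q$, then $\mathrm E_Zb_Z(G)=0$ for all $0\prec G\prec I$. Hence $\mathrm EN_Z=0$. When $L$ is invertible, this says $\mathrm EC=Q$. ∎

*Proof of Theorem 2.* The set $\mathcal T$ is compact and convex by S2.1, and $h(M)=\max_{T\in\mathcal T}\mathrm E\langle M,TM\rangle$. For any $f$, the minimax theorem and Lemma S1 give
$$\inf_Ch(C-Q)=\max_{T\in\mathcal T}\,\inf_C\,\mathrm E\langle C-Q,T(C-Q)\rangle\le c_K\,r(f,Q).\tag{S5}$$
The infimum is attained, because $h(C-Q)$ is a continuous coercive function of $(\widetilde C_z)_z$, which ranges over a finite-dimensional linear space. Taking the infimum over $f$ and using Theorem 1 proves (a).

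For (b), the objective $g$ is a continuous convex function plus
$$2\|\mathrm E\widetilde C-\widetilde A\|_F^2+2\,\mathrm E\|\widetilde C-\mathrm E\widetilde C\|_F^2=2\,\mathrm E\|\widetilde C-\widetilde A\|_F^2 .$$
The first function is nonnegative. The displayed one is strictly convex and coercive when $L$ is invertible. The feasible set is closed, convex and nonempty, so there is a unique solution. It is conservative because $\mathrm EC^*\succeq A$.

Let $f$ be unbiased for $B\in\mathcal B$, with finite risk. By the last assertion of Lemma S1, (S5) holds for $Q=B$ with both infima restricted to $\mathrm EC=B$. Every such $C$ is feasible for OPT-VE. Hence
$$r(C^*,A)\le g(C^*)\le\beta(B)+c_K\,r(f,B).$$
The remaining inequality follows from (1). ∎

### S2.3 Proposition 1: The Form of the Solution

Fix $T\in\mathcal T$, which is positive definite. The range of $J_T$ is the sum of the ranges of the $T_z^+$, namely the design compatible matrices. Put $\Lambda=J_T^+B$ and $C_z=T_z^+\Lambda$, so that $\mathrm EC=B$.

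Any other unbiased quadratic estimator is $C+\Delta$, with $\Delta_z$ supported on $O_z\times O_z$ and $\mathrm E\Delta=0$. Then $\mathrm E\langle\Delta,TC\rangle=\mathrm E\langle\Delta,\Lambda\rangle=0$. So $C$ uniquely minimizes
$$\mathrm E\langle C-B,T(C-B)\rangle=\mathrm E\langle C,TC\rangle-\langle B,TB\rangle,$$
and the minimum is $\langle B,(J_T^+-T)B\rangle$.

The minimax theorem gives the stated identity. A minimizer of $h(C-B)$ and a maximizing $T$ form a saddle point, so that minimizer is the one just found. ∎

### S2.4 Proposition 2: Horvitz–Thompson Weights Can Fail for Every Bound

Assume no interference. Draw $p$ uniformly from $\{1/3,2/3\}$, and then draw independent Bernoulli($p$) treatments $Z_i$. Weight the point estimator by the realized probabilities. With treated outcomes $a_i$ and control outcomes $b_i$,
$$\theta^\top A\theta=\sum_i\big(\tfrac54a_i^2+\tfrac54b_i^2+2a_ib_i\big).$$
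Let $W$ be diagonal, with entries $1$ for the $a_i$ and $1/n$ for the $b_i$.

Take $a\sim N(0,I)$ and $b=0$. The target has mean $5n/4$. Given $p$, the Horvitz–Thompson estimator of any $B$ has mean proportional to $p$. Its risk is therefore at least
$$(5n/4)^2\,\min_s\tfrac12\{(s-1)^2+(2s-1)^2\}=5n^2/32>n^2/7.$$

Now put $t=n^{-1/2}$ and consider
$$\sum_i\Big[\big(\tfrac54+t\big)\frac{Z_i}{p}\,a_i^2+\big(\tfrac54+t^{-1}\big)\frac{1-Z_i}{1-p}\,b_i^2\Big].$$
Its slack is $\sum_i(t^{1/2}a_i-t^{-1/2}b_i)^2$. Thus $\langle S,W\rangle=2\sqrt n$ and $\beta\le3\langle S,W\rangle^2=12n$.

Its error matrix $\widetilde C-\mathrm E\widetilde C$ is diagonal with bounded entries. Given $p$, these have mean zero and are independent across units. The noise therefore contributes $O(n)$ to the risk. By (1) and (3), $r(C^*,A)=O(n)$. ∎

### S2.5 Theorem 3: The Logarithm Is Necessary

**The experiment.** Let $N$ be large with $N/2$ odd, and let $\mathcal X=\{-1,1\}^N$. Let $m=2^{c_0N}$ for a sufficiently large integer constant $c_0$. The vector $x$ has coordinates $x_{cs}$, for $c\le m$ and $s\in\mathcal X$. There is one unit for each expression
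$$\sqrt{\alpha}\,x_{cs}+\varepsilon\sqrt{\alpha'}\,x_{cs'},\qquad s\ne s',\quad\alpha,\alpha'\in\{1,\dots,N\},\quad\varepsilon=\pm1,$$
and this expression is its treated outcome. Control outcomes are zero. This defines a matrix $L$ of full column rank, and $\log K$ is of order $N$.

Put $w_x(s)=m^{-1}\sum_cx_{cs}^2$. The target is $\psi(w_x)$, where
$$\psi(w)=2^{-N}\sum_s\Big(N+\sum_js_j\Big)w(s).$$
It is a positive semidefinite form in $x$, and hence can be written as one in $\theta$. Viewing $s_j$ as a function on $\mathcal X$, we have $\psi(s_j)=1$.

The design first draws a uniform subset $I\subset\{1,\dots,N\}$ of size $N/2$. The function $H(s)=\sum_{j\in I}s_j$ never vanishes. Independently for each $c$, the design then draws a uniform sign $\varepsilon$ and a uniform pair $(s,s')$ with $H(s)>0>H(s')$. It treats the unit whose outcome is
$$y_c=\sqrt{|H(s')|}\,x_{cs}+\varepsilon\sqrt{H(s)}\,x_{cs'}.$$
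All other units are controls.

**Quadratic estimators.** Let the $x_{cs}$ be independent $N(0,w(s))$ variables, with $w\in[0,1]^{\mathcal X}$. Given $Z=z$, the $y_c$ are independent and centered, with variances $|H(s')|w(s)+H(s)w(s')$. Each variance is a linear functional of $w$ that vanishes at $H$.

The conditional mean error of a quadratic estimator is therefore a linear functional $\ell_z(w)$ with $\ell_z(H)=-\psi(H)=-N/2$. The Cauchy–Schwarz inequality gives $\sum_j\ell_z(s_j)^2\ge N/2$. The average of $\ell_z(w)^2$ over the $2N$ choices $w=(1\pm s_j)/2$ is then at least $1/8$. This holds for every $z$, so the risk is at least $1/8$.

**Recovering $w$ up to a multiple of $H$.** Fix any $P\in\mathcal P$ and put $w=\mathrm E_Pw_x\in[0,1]^{\mathcal X}$. Call a random quantity *negligible* if its second moment is at most $2^{O(N)}/m$, with a universal implied constant. By Definition 1, $w_x-w$ is negligible, and $\mathrm E(v^\top x)^4\le3\|v\|_2^4$ for every $v$.

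For each pair with $H(s)>0>H(s')$, compute
$$\frac{4^{N-1}}{m\,H(s)\,|H(s')|}\sum_cy_c^2\;\mathbb 1[c\text{ draws }(s,s')].$$
Given $x$ and $I$, the summands are independent, and the mean is $w_x(s)/H(s)-w_x(s')/H(s')$. The statistic thus estimates $w(s)/H(s)-w(s')/H(s')$ with negligible error.

Every point of $\mathcal X$ is joined to a fixed reference point $s^0$ by at most two such pairs. We can therefore compute $\widehat w$ such that $\widehat w-(w+tH)$ is negligible, where $t=-w(s^0)/H(s^0)$ is unknown.

**Estimating $t$.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal X}$ onto the orthogonal complement of the functions $s_1,\dots,s_N$. For $y\in\mathbb R^{\mathcal X}$, define $p(y)$ and $u(y)\in\mathbb R^N$ by
$$p(y)=\operatorname*{arg\,min}_{v\in[0,1]^{\mathcal X}}\ \|\Pi(v-y)\|_2^2+2^{-N}\|v\|_2^2,\qquad(\mathrm{id}-\Pi)(y-p(y))=\sum_ju_j(y)\,s_j.$$
By strong convexity, $p$ is $2^N$-Lipschitz, so $u$ is $2^{O(N)}$-Lipschitz. Since $p(y)$ depends only on $\Pi y$,
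$$u(w+tH)=u(w)+t\,\mathbb 1_I .$$
Comparing with $v=w$ gives $\|\Pi(w-p(w))\|_2\le1$. Hence
$$\|u(w)\|_1=\Big\|\sum_ju_j(w)s_j\Big\|_\infty\le\|w-p(w)\|_\infty+1\le2 .$$

Let $\mu_I(u)$ be the average over $[1/4,3/4]$ of the empirical quantile function of $(u_j)_{j\in I}$. This trimmed mean is shift equivariant and 1-Lipschitz in the maximum norm. Our estimator is
$$f=\psi(\widehat w)-\frac N2\big\{\mu_I(u(\widehat w))-\mu_{I^c}(u(\widehat w))\big\}.$$
Up to a negligible term, its error is $-\frac N2\{\mu_I(u)-\mu_{I^c}(u)\}$, where $u=u(w)$ is nonrandom.

Fewer than $N/8$ coordinates of $u$ exceed $16/N$ in magnitude. Clipping them at that level changes neither trimmed mean. After clipping, replacing one element of $I$ changes $\mu_I(u)$ by at most $128/N^2$. Revealing the elements of $I$ in turn gives a martingale with $N/2$ increments of at most this size. Thus $\operatorname{Var}\mu_I(u)=O(N^{-3})$.

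The sets $I$ and $I^c$ have the same distribution, so the two trimmed means have equal expectations. The risk of $f$ is therefore $O(1/N)+2^{O(N)}/m$, which is $O(1/N)$ for large $c_0$. ∎

### S2.6 Theorem 4: Fixed Potential Outcomes

**The experiment.** Let $N=2^q\ge64$ with $q$ even, and write $\chi_u(x)=(-1)^{u\cdot x}$ on $\mathbb F_2^q$. Put
$$a(u)=(-1)^{u_1u_2+\dots+u_{q-1}u_q},\qquad U=\{u:a(u)=-1\}.$$
Factoring over pairs of coordinates gives $\sum_ua(u)\chi_u(x)=\pm\sqrt N$ for every $x$, with a plus sign at $x=0$. Consequently $|U|=(N-\sqrt N)/2\in[N/3,N/2]$, and distinct translates of $a$ are orthogonal.

There are $m=N^2$ strata, each with $N$ units indexed by $x\in\mathbb F_2^q$, so $n=N^3$. Draw $s_1$ and $s_2$ independently and uniformly from $U$. Each stratum $c$ independently draws a uniform label $\ell_c\in\{1,2\}$ and a uniform sign $\sigma_c$. Unit $(c,x)$ is treated when $z_{cx}=\sigma_c\chi_{s_{\ell_c}}(x)$ equals one.

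The $z_{cx}$ are centered. Their pairwise correlations are zero across strata and $\pm\sqrt N/(2|U|)$ within strata. This gives the stated treatment probabilities.

Let $y_{cx}$ be the treated outcomes, and put
$$\widehat y_c(u)=N^{-1}\sum_xy_{cx}\chi_u(x),\qquad w(u)=m^{-1}\sum_c\widehat y_c(u)^2.$$
Parseval's identity gives $\sum_uw(u)\le1$. The error of $\widehat\tau$ is $m^{-1}\sum_c\sigma_c\widehat y_c(s_{\ell_c})$, so
$$n\operatorname{Var}(\widehat\tau)=\frac N{|U|}\sum_{u\in U}w(u)=\frac N{2|U|}\Big(\sum_uw(u)-\sum_ua(u)w(u)\Big).\tag{S6}$$
This proves (a).

**Quadratic estimators.** Take $y_{cx}=\varepsilon_c\chi_u(x)$, with independent uniform signs $\varepsilon_c$ and uniform $u$. The target is $(N/|U|)\mathbb 1_U(u)$.

Fix $Z$ and average a quadratic estimator over the $\varepsilon_c$. Products across strata vanish. On the treated units of stratum $c$, we have $\chi_{u+s_{\ell_c}}=\sigma_c\chi_u$. The average is therefore $f_1(u)+f_2(u)$, where $f_\ell$ is invariant under translation by $s_\ell$. Its sum over the points $u$, $u+s_1$, $u+s_2$, $u+s_1+s_2$, with signs $+,-,-,+$, is zero.

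The product of $a$ over these four points does not depend on $u$. It is the entry $\mathsf H(s_1,s_2)$ of a Hadamard matrix, since the exponent of $a$ has a nondegenerate associated bilinear form. When this entry is $-1$, an odd number of the points lie in $U$. The signed sum of the targets then has magnitude at least 2. By the Cauchy–Schwarz and Jensen inequalities, the squared error averaged over the four points and the $\varepsilon_c$ is at least $1/4$.

Finally,
$$|\mathrm E\,\mathsf H(s_1,s_2)|\le\|\mathsf H\|/|U|=\sqrt N/|U|\le1/2,$$
so the entry is $-1$ with probability at least $1/4$. The average mean squared error is at least $1/16$, which proves (b).

**A nonquadratic estimator.** We observe
$$F_c(u)=N^{-1}\sum_x(1+z_{cx})\,y_{cx}\,\chi_u(x)=\widehat y_c(u)+\sigma_c\widehat y_c(u+s_{\ell_c}).$$
Given $s_1$ and $s_2$, the statistic $\widehat v_\ell(u)=(2/m)\sum_{c:\ell_c=\ell}F_c(u)^2$ has mean $v_\ell(u)=w(u)+w(u+s_\ell)$. The strata are conditionally independent and $\sum_uF_c(u)^2\le4$, so
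$$\mathrm E\|\widehat v_\ell-v_\ell\|_1^2\le N\,\mathrm E\|\widehat v_\ell-v_\ell\|_2^2\le64N/m=64/N.$$
The expressions below are Lipschitz in $(v_1,v_2)$ for the $\ell_1$ norm, with universal constants. Substituting $\widehat v_\ell$ for $v_\ell$ therefore adds an error with second moment $O(1/N)$.

The first sum in (S6) equals $\frac12\sum_uv_1(u)$. For the second, put $\eta=N^{-1/2}$ and use
$$\sum_ua(u)\,v_1(u)-\sum_ua(u+s_1)\big(\min\{v_1(u),v_2(u)\}-\eta\big)_+ .$$
The minimum locates large values of $w$, as in the count-min sketch (Cormode and Muthukrishnan, 2005). With $\mu(u)=\min\{w(u+s_1),w(u+s_2)\}$, the error of this expression is
$$\sum_ua(u+s_1)\min\{w(u),\eta\}-\sum_ua(u+s_1)\,\delta(u),$$
where $\delta(u)=(w(u)+\mu(u)-\eta)_+-(w(u)-\eta)_+$.

By orthogonality of the translates of $a$, the first sum has second moment at most
$$\frac N{|U|}\sum_u\min\{w(u),\eta\}^2\le3\eta.$$

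For the second sum, $0\le\delta(u)\le\mu(u)$, and $\delta(u)=0$ unless $w(u)+\mu(u)>\eta$. Hence
$$\delta(u)\le w(u+s_1)\{w(u)+w(u+s_2)\}/\eta .$$
Since $s_1$ and $s_2$ are independent and $\mathrm E\,w(u+s_1)\le1/|U|$, we get $\mathrm E\sum_u\delta(u)\le2/(\eta|U|)$. Also $\sum_u\delta(u)\le1$, so the same bound holds for its second moment.

Substituting both estimates into (S6) gives mean squared error $O(N^{-1/2})=O(n^{-1/6})$, which proves (c). ∎
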